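# Model-Free Reinforcement Learning for Concurrent Stochastic Games with LTL Objectives: The Exact Condition on the Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a controller for a linear temporal logic (LTL) task in an unknown stochastic game where the controller and its environment move simultaneously. Existing reward schemes for such tasks are proved correct for turn-based games. With simultaneous moves, their discounted values can have the wrong limit, and every greedy strategy can fail with probability one. We remove both obstacles. Let $D$ be the product, over all states, of the smaller of the two players' numbers of actions, and let $1-\lambda_i$ be the discount factor of parity color $i$. We prove that the discounted values converge to the optimal satisfaction probabilities in all games with a given $D$ if and only if all $\lambda_i$ and all ratios $\lambda_i^{1/D}/\lambda_{i+1}$ tend to zero. Under this condition, one approximate Q-table can be converted into an $\varepsilon$-optimal infinite-memory strategy without any information about the transitions. Minimax-Q therefore learns $\varepsilon$-optimal controllers for all LTL tasks in all finite concurrent games. Turn-based games have $D=1$, and there the learned controller is exactly optimal.

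## I. Introduction

Reinforcement learning (RL) optimizes rewards, whereas requirements on autonomous systems are often stated in linear temporal logic (LTL). Connecting the two calls for rewards whose maximization provably yields a controller that satisfies the formula. For Markov decision processes, such rewards can be derived from Büchi automata [1], [2].

For adversarial environments, Bozkurt, Wang, Zavlanos and Pajic [3] use three discount factors that approach one at different speeds. Minimax-Q then learns an optimal controller if the Rabin automaton of the task has one accepting pair. With more pairs, only a lower bound is guaranteed. Hahn et al. [4] and Bozkurt et al. [5] obtain optimality for all of LTL by using parity automata with one scale per color. Berthon et al. [6] give explicit bounds on the scales.

All of these results concern turn-based games, and they rely on the existence of pure memoryless optimal strategies. Yet a robot and an adversary usually act at the same time, and minimax-Q was designed for such *concurrent* games [7]. In concurrent games, optimal strategies for LTL need not exist, and near-optimal ones may need both randomization and infinite memory [8]. So the greedy strategy of a finite Q-table cannot be the answer, however the rewards are chosen.

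More is known when the model is given. The value of a concurrent parity game is a nested fixed point [9] and an iterated limit of discounted values [10], [11]. Asadi et al. [12] give explicit discount factors that suffice to approximate it, and it was recently shown to be approximable in polynomial time [13], following [14]. These methods take the transition probabilities as input. We know of no earlier model-free method with a near-optimality guarantee for LTL in concurrent zero-sum games.

In this work, we provide such a method and determine exactly which discount factors it needs.

- We convert a single approximate Q-table into a near-optimal strategy, with an explicit error bound (Theorem 1). The strategy starts from the greedy mixed actions and multiplies them by fixed weights whenever an even color is seen.
- We show that our condition on the discount factors is necessary, both for the values and for the strategies (Theorem 2).
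- We deduce that minimax-Q learns $\varepsilon$-optimal controllers (Theorem 3), and we give a version that needs no sufficiently large discount factor as input (Corollary 2).

On turn-based games, our condition becomes that of [3], and Theorem 3 recovers the optimality guarantees of [4], [5].

Several ingredients come from earlier work. The form of the rewards is that of [3]–[5]. Strategies that count visits appear in [8], and action probabilities of monomial form in [15], [16]. Creating slack by rescaling the gaps between consecutive values is used in [13], [14]. Our counterexamples adapt the Purgatory games of [17], [18]. The main new step is to compute the exponents of the strategy from the Q-table alone, by a system of difference constraints whose solvability is governed by $D$.

## II. Preliminaries and Problem Statement

### A. Concurrent Stochastic Games

**Definition 1.** A labeled concurrent stochastic game is a tuple $\mathcal G=(S,A_\mu,A_\nu,P,s_0,\mathrm{AP},L)$. Here $S$ is a finite set of states, $s_0\in S$ is the initial state, and $L:S\to2^{\mathrm{AP}}$ is a labeling. In state $s$, the controller and the environment simultaneously and independently choose actions $a\in A_\mu(s)$ and $b\in A_\nu(s)$ from finite nonempty sets. The next state is $s'$ with probability $P(s,a,b,s')$.

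The game is *turn-based* if in every state one of the players has a single action. A *strategy* maps each finite history of states and actions to a mixed action, i.e., a distribution over the available actions. We write $\mu$ for control strategies and $\nu$ for environment strategies.

### B. LTL and Deterministic Parity Automata

We use the standard syntax and semantics of LTL [19]. Every LTL formula $\varphi$, and more generally every $\omega$-regular property, is recognized by a deterministic parity automaton (DPA) [19], [20].

A DPA $(Y,2^{\mathrm{AP}},\delta,y_0,C)$ has a finite state set $Y$, an initial state $y_0$, a transition function $\delta:Y\times2^{\mathrm{AP}}\to Y$, and a coloring $C:Y\times2^{\mathrm{AP}}\to\{1,\dots,d\}$, where we take $d\ge2$. We call even colors *good* and odd colors *bad*. A word is accepted if the largest color that occurs infinitely often on its run is good.

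**Example 1** (repeated hide-or-run; cf. [8]). In state $u_1$, a robot hides (action 1) or runs (action 2), while an adversary fires (action 1) or waits (action 2). Equal actions lead to a goal state $u_2$, from which the game returns to $u_1$. Hiding from a waiting adversary leaves the game in $u_1$. Running into fire leads to a sink $\bot$. The task is $\square\lozenge u_2$.

Let the adversary fire exactly when the robot runs with positive probability. Then every visit to $u_2$ is preceded by a step that risks $\bot$, so no strategy guarantees probability one. If the robot uses only finitely many mixed actions, this risk is bounded away from zero, and the task is satisfied with probability zero. Nevertheless, the robot can guarantee any probability below one (Section IV).

### C. Reinforcement Learning for Stochastic Games

For a table $Q(s,a,b)$, let $\operatorname{val}Q(s)$ be the value of the matrix game $Q(s,\cdot,\cdot)$, in which the controller maximizes. Given rewards $R(s)$ and discounts $\Gamma(s)\in(0,1)$, the optimal table $Q_*$ and the discounted values $v_*$ are the unique solution of

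$$Q_*(s,a,b)=R(s)+\Gamma(s)\sum_{s'}P(s,a,b,s')\,v_*(s'),\qquad v_*(s)=\operatorname{val}Q_*(s).\tag{1}$$

Indeed, $\operatorname{val}$ is nonexpansive in the maximum norm $\|\cdot\|$, so (1) is the fixed-point equation of a contraction [21]. After observing a transition $(s,a,b,s')$, minimax-Q [7] performs the update

$$Q(s,a,b)\leftarrow(1-\alpha)Q(s,a,b)+\alpha\big(R(s)+\Gamma(s)\operatorname{val}Q(s')\big).\tag{2}$$

Put $m_s=\min\{|A_\mu(s)|,|A_\nu(s)|\}$. The matrix game at $s$ has an optimal mixed action that uses at most $m_s$ actions. To find one, shift the matrix so that its entries $M_{ab}$ are positive, and normalize a basic optimal solution of $\min\{\sum_az_a: z\ge0,\ \sum_az_aM_{ab}\ge1\text{ for all }b\}$.

### D. Problem Formulation

Let $Pr_{\mu,\nu}(s)$ be the probability that the path starting in $s$ satisfies the objective, and let $Pr_*(s)=\sup_\mu\inf_\nu Pr_{\mu,\nu}(s)$. A strategy $\mu$ is *$\varepsilon$-optimal* if $Pr_{\mu,\nu}(s)\ge Pr_*(s)-\varepsilon$ for all $s$ and all $\nu$.

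**Problem 1.** Given an LTL formula, a number $\varepsilon>0$, and a concurrent game whose transition probabilities and topology are unknown, learn an $\varepsilon$-optimal control strategy without building a transition model.

By Example 1, we can require neither $\varepsilon=0$ nor finite memory.

## III. Learning for Concurrent Stochastic Parity Games

We first pass to a product game. We then show how to obtain a strategy from discounted values, prove that our condition on the discounts is necessary, and present the learning algorithm.

### A. Product Game Construction

The product of $\mathcal G$ with a DPA for $\varphi$ has states $\langle s,y\rangle$ with the same actions as $s$. It moves to $\langle s',\delta(y,L(s))\rangle$ with probability $P(s,a,b,s')$. The color of $\langle s,y\rangle$ is $c(\langle s,y\rangle)=C(y,L(s))$, and a path is *winning* if its largest recurring color is good.

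Since the DPA is deterministic, strategies from $s$ correspond to strategies from $\langle s,y_0\rangle$, and satisfying $\varphi$ corresponds to winning. Conversely, every colored game is such a product: take the colors as labels and use a one-state DPA for the LTL formula that expresses the parity condition.

From now on, $\mathcal G$ denotes the product game. We write

$$n=|S|,\qquad m=\max_s m_s,\qquad D=\prod_{s\in S}m_s,$$

and we call $D$ the *degree* of the game. The learner knows these three numbers. States in which only one player has a choice contribute a factor of 1 to $D$. The smallest positive transition probability is denoted by $p$. It is unknown and appears only in the analysis.

### B. Parity Condition to Discounted Rewards

Given $\lambda_1,\dots,\lambda_d\in(0,1)$, define

$$\Gamma(s)=1-\lambda_{c(s)},\qquad R(s)=\begin{cases}\lambda_{c(s)}&\text{if }c(s)\text{ is good},\\0&\text{otherwise.}\end{cases}\tag{3}$$

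The entries of $Q_*$ then lie in $[0,1]$. With $\lambda_{d+1}:=1$, put

$$\kappa=\max_{1\le i\le d}\frac{\lambda_i^{1/D}}{\lambda_{i+1}},\qquad \eta=\kappa^{1/(n+2)}.\tag{4}$$

Throughout this subsection we assume $\eta<1/2$. In particular, $\kappa\le\eta^3<1/8$ and $\lambda_i\le\kappa\lambda_{i+1}$.

The greedy strategy can afford to lose about $\lambda_i$ in value at each visit to a good color $i$, because the reward compensates it. For the parity objective these losses add up, so we want to halve the loss after each visit. To do so, we write the Bellman inequality as a comparison between upward and downward moves in value. We then shrink small value differences and action probabilities together, so that no significant upward term shrinks faster than a downward term. This can be arranged without knowing which transitions are possible.

**Definition 2 (Annealed Strategy).** Let $Q$ be a table with entries in $[0,1]$. Put $v(s)=\operatorname{val}Q(s)$, and let $x_s$ be an optimal mixed action of the controller in $Q(s,\cdot,\cdot)$ with support of size at most $m_s$. Rename the states $1,\dots,n$ so that $v(1)\le\dots\le v(n)$.

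1. *Gaps.* A gap $g$ has a position $\operatorname{pos}(g)\in\{0,\dots,n\}$ and a size $|g|\in(0,1]$.
   - For each $1\le j<n$ with $v(j+1)>v(j)$, there is a *value gap* of position $j$ and size $v(j+1)-v(j)$.
   - For each color $i$, there is a *color gap* $\ell_i$. It has position $n$ and size $2\lambda_i$ if $i$ is good, and position $0$ and size $\eta\lambda_i$ if $i$ is bad.

   For a state $s$, consider all value gaps together with $\ell_{c(s)}$. Those of position at least $s$ form the set $G_s^+$, and the others form $G_s^-$.

2. *Gap exponents.* Let $F_j=\prod_{k>j}m_k$ for $0\le j\le n$. For each good color $i$, define thresholds by
$$\tau^i_n=2\lambda_i,\qquad \tau^i_{j-1}=(\tau^i_j)^{1/m_j}/\eta\quad(1\le j\le n).$$
Put $f_i(g)=F_{\operatorname{pos}(g)}$ if $|g|\le\tau^i_{\operatorname{pos}(g)}$, and $f_i(g)=0$ otherwise.

3. *Action exponents.* A *comparison* at $s$ is a tuple $(a,g,a',g')$ with $a,a'\in\operatorname{supp}x_s$, $g\in G_s^+$ and $g'\in G_s^-$, such that
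$$x_s(a)\,|g|\ \ge\ \eta\,x_s(a')\,|g'|.\tag{5}$$
For each good $i$ and each $s$, choose integers $e_i(s,a)$ such that every comparison at $s$ satisfies
$$e_i(s,a)+f_i(g)\ \le\ e_i(s,a')+f_i(g').\tag{6}$$

4. *Play.* For each good color $i$, let $N_i$ be the number of earlier steps spent in states of color $i$. In state $s$, play $a\in\operatorname{supp}x_s$ with probability
$$x_s^N(a)\ \propto\ x_s(a)\,2^{-\sum_iN_ie_i(s,a)}.$$

Lemma 2 below shows that (6) is solvable. It is a system of difference constraints, so a solution can be found with the Bellman–Ford algorithm. Definition 2 does not refer to $P$.

**Theorem 1.** *Consider any concurrent product game with the rewards and discounts (3), where $\eta<1/2$. Let $\varepsilon_0=6mn^2\eta/p$. Then:*

*(a) $|v_*(s)-Pr_*(s)|\le\varepsilon_0$ for every state $s$.*

*(b) If $Q$ has entries in $[0,1]$ and*
$$\|Q-Q_*\|\le\eta\lambda_1/2,\tag{7}$$
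*then every annealed strategy of $Q$ is $2\varepsilon_0$-optimal.*

For a Rabin pair $(C,B)$, give color 3 to $C$, color 2 to $B\setminus C$, and color 1 to all other states. If $D=1$, the requirement $\kappa\to0$ is the condition on the three discount factors in [3, Thm. 1]. That theorem is then part (a), applied to the Markov chain induced by a memoryless strategy pair.

We prove Theorem 1 through four lemmas. They do not use the fact that the good colors are the even ones; they hold for any partition of the colors into good and bad. The first lemma shows that color $i$ shrinks only gaps that are small relative to $\lambda_{i+1}$.

**Lemma 1.** *For every good color $i$,*
$$\tau^i_n\le\tau^i_{n-1}\le\dots\le\tau^i_0<\eta\lambda_{i+1}.$$
*Moreover, $f_i(\ell_i)=1$, $f_i(\ell_k)=0$ for every bad color $k>i$, and every gap with $f_i(g)>0$ has size less than $\eta$.*

*Proof.* Downward induction on $j$ gives $\tau^i_j\le(2\lambda_i)^{1/F_j}\eta^{-(n-j)}$. Since $2\lambda_i<1$ and $F_j\le D$,
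$$\tau_j^i\le2\lambda_i^{1/D}\eta^{-n}\le2\kappa\eta^{-n}\lambda_{i+1}=2\eta^2\lambda_{i+1}<\eta\lambda_{i+1}.$$
In particular $\tau^i_j<1$, which gives $\tau^i_{j-1}\ge\tau^i_j$. The remaining claims follow from $|\ell_i|=\tau^i_n$ and $F_n=1$, from $|\ell_k|=\eta\lambda_k\ge\eta\lambda_{i+1}$, and from $\lambda_{i+1}\le1$. ∎

**Lemma 2.** *For every state $s$ and good color $i$, the system (6) has an integer solution.*

*Proof.* We omit the index $i$. Each comparison imposes $e(s,a)-e(s,a')\le f(g')-f(g)$. Such a system has an integer solution if its constraint graph has no simple cycle of negative weight, where loops count as cycles.

A simple cycle consists of comparisons $(a_h,g_h,a_{h+1},g'_h)$ for $h=1,\dots,r$, with $a_{r+1}=a_1$ and $1\le r\le m_s$. We must show that
$$\sum_hf(g_h)\le\sum_hf(g'_h).$$
This is clear if the left side is zero. Otherwise some $g_h$ has size at most $\tau_{\operatorname{pos}(g_h)}\le\tau_s$.

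Multiply the inequalities (5) around the cycle. The action probabilities cancel and all sizes are at most 1, so
$$\prod_{h=1}^r\big(\eta|g'_h|\big)\le\prod_{h=1}^r|g_h|\le\tau_s.$$
Hence some index $k$ has $\eta|g'_k|\le\tau_s^{1/r}\le\tau_s^{1/m_s}$. That is, $|g'_k|\le\tau_{s-1}\le\tau_{\operatorname{pos}(g'_k)}$. Therefore
$$f(g'_k)=F_{\operatorname{pos}(g'_k)}\ge F_{s-1}=m_sF_s\ge\sum_hf(g_h),$$
where the last step uses $f(g_h)\le F_s$ and $r\le m_s$. ∎

In the next two lemmas, $Q$ satisfies (7). For a vector $N$ of counts, define
$$|g|_N=|g|\,2^{-\sum_iN_if_i(g)},\qquad\text{and put}\qquad \zeta=mn\eta/p.$$

Fix a state $s$ and an action $b\in A_\nu(s)$. For a value gap $g$ of position $j$, let $\pi(a,g)$ be the probability that the transition from $s$ under $(a,b)$ crosses $g$. Thus $\pi(a,g)=\sum_{s'>j}P(s,a,b,s')$ if $j\ge s$, and $\pi(a,g)=\sum_{s'\le j}P(s,a,b,s')$ if $j<s$. For the color gap, put $\pi(a,\ell_{c(s)})=1$. Every $\pi(a,g)$ is either zero or at least $p$.

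Suppose $u(s')=\text{const}+\sum_{\operatorname{pos}(g)<s'}z(g)$, where the sum is over value gaps. Then, again summing over value gaps only,

$$\sum_{s'}P(s,a,b,s')u(s')-u(s)=\sum_{g\in G_s^+}\pi(a,g)z(g)-\sum_{g\in G_s^-}\pi(a,g)z(g).\tag{8}$$

Now including the color gap, define the total upward and downward terms
$$\Sigma^\pm(N)=\sum_{a\in\operatorname{supp}x_s}\ \sum_{g\in G_s^\pm}x_s^N(a)\,\pi(a,g)\,|g|_N.$$
We show that annealing almost preserves the Bellman inequality, with an error that does not grow with $N$.

**Lemma 3.** *Suppose $\zeta<1$ and $v(s)\ge2\eta$. Then $\Sigma^+(N)\ge(1-\zeta)\Sigma^-(N)$ for all $b$ and $N$.*

*Proof.* We first show that $\Sigma^+(0)\ge\Sigma^-(0)$. Write $\lambda=\lambda_{c(s)}$ and
$$\Delta=\sum_{a,s'}x_s(a)P(s,a,b,s')v(s')-v(s).$$
By (7), $\|v-v_*\|\le\eta\lambda_1/2$. The optimality of $x_s$, together with (1) and (7), gives
$$v(s)\le\sum_ax_s(a)Q(s,a,b)\le R(s)+(1-\lambda)(v(s)+\Delta)+\eta\lambda_1.$$
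Since $v(s)\ge2\eta$ and $\lambda_1\le\lambda$, we obtain $(1-\lambda)\Delta\ge\eta\lambda-R(s)$. So $\Delta\ge\eta\lambda$ if $c(s)$ is bad, and $\Delta\ge-2\lambda$ if $c(s)$ is good. By (8) with $u=v$, both cases say that $\Sigma^+(0)\ge\Sigma^-(0)$.

Call a pair $(a',g')\in\operatorname{supp}x_s\times G_s^-$ *active* if $\pi(a',g')>0$. If there is no active pair, then $\Sigma^-(N)=0$ and we are done. Otherwise, let $W$ be the maximum of $x_s(a')|g'|$ over the active pairs. Then $\Sigma^-(0)\ge pW$.

Call a pair $(a,g)\in\operatorname{supp}x_s\times G_s^+$ *heavy* if $x_s(a)|g|\ge\eta W$. The sum $\Sigma^+(0)$ has at most $mn$ terms, so the pairs that are not heavy contribute at most $mn\eta W\le\zeta\Sigma^-(0)$ to it. The heavy pairs therefore contribute at least $(1-\zeta)\Sigma^-(0)$.

Passing from $0$ to $N$ multiplies the term of a pair $(a,g)$ by $2^{-\sum_iN_i(e_i(s,a)+f_i(g))}$ and by a normalizing constant common to all pairs. Let $\theta$ be the largest resulting factor among the active pairs. Any heavy pair and any active pair form a comparison, so by (6) every heavy pair has a factor of at least $\theta$. Hence
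$$\Sigma^+(N)\ge\theta(1-\zeta)\Sigma^-(0)\ge(1-\zeta)\Sigma^-(N).\qquad∎$$

We now turn this local inequality into a guarantee against arbitrary environment strategies.

**Lemma 4.** *Let $\mu$ be an annealed strategy of $Q$. For every state $s$ and every strategy $\nu$,*
$$Pr_{\mu,\nu}(s)\ge v(s)-5mn^2\eta/p.$$

*Proof.* We may assume $\zeta<1$, since the bound is trivial otherwise. Give each gap the weight $\omega(g)=(1-\zeta)^{n-\operatorname{pos}(g)}$. Let $J$ be the set of value gaps with $f_i(g)>0$ for some $i$. Define
$$\Phi(s,N)=v(1)+\sum_{\substack{g\text{ value gap}\\ \operatorname{pos}(g)<s}}\omega(g)|g|_N-\sum_{g\in J}\omega(g)|g|_N-2\sum_{i\text{ good}}|\ell_i|_N.$$

*Step 1: bounds.* By Lemma 1, the sum over $J$ is at most $(n-1)\eta$. Also,
$$2\sum_{i\text{ good}}|\ell_i|_N\le4\sum_{i=1}^d\lambda_i\le8\kappa\le2\eta.$$
All weights lie in $[1-n\zeta,1]$. Thus $\Phi$ is bounded, and
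$$\Phi(s,N)\le v(s),\qquad \Phi(s,0)\ge v(s)-n\zeta-(n+1)\eta.\tag{9}$$

*Step 2: increasing a counter.* Value gaps outside $J$ do not depend on $N$. Every other gap has a nonpositive total coefficient in $\Phi$, and $|g|_N$ is nonincreasing in $N$. Increasing $N_i$ by one halves $|\ell_i|_N$, because $f_i(\ell_i)=1$. So for every state $s'$ and every good color $i$,
$$\Phi(s',N+\mathbf 1_i)\ge\Phi(s',N)+|\ell_i|_N.\tag{10}$$

*Step 3: making a transition.* Let $v(s)\ge2\eta$ and fix $b$. Gaps in $G_s^+$ have weight at least $(1-\zeta)^{n-s}$, and gaps in $G_s^-$ have weight at most $(1-\zeta)^{n-s+1}$. Multiply each term of $\Sigma^\pm(N)$ by the weight of its gap. By Lemma 3, the weighted upward sum is at least the weighted downward sum. Separating the color gap and applying (8) to $u=\Phi(\cdot,N)$ yields

$$\sum_{a,s'}x_s^N(a)P(s,a,b,s')\Phi(s',N)-\Phi(s,N)\ \ge\ \begin{cases}-|\ell_{c(s)}|_N&\text{if }c(s)\text{ is good},\\(1-\zeta)^n|\ell_{c(s)}|_N&\text{if }c(s)\text{ is bad}.\end{cases}\tag{11}$$

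*Step 4: the whole path.* Fix $\nu$ and a starting state $s$. Let $s_t$ and $N^t$ be the state and the counts at time $t$, and put $X_t=\Phi(s_t,N^t)$. Let $T\le\infty$ be the first time at which $v(s_t)<2\eta$. Put $h_t=(1-\zeta)^n|\ell_{c(s_t)}|_{N^t}$ if $c(s_t)$ is bad, and $h_t=0$ otherwise.

Given the history $\mathcal H_t$ up to $s_t$, the two actions are independent, so we may average (11) over $b$. At a good color, the loss in (11) is canceled by (10). At a bad color, the counts do not change. Hence $\mathbb E[X_{t+1}\mid\mathcal H_t]\ge X_t+h_t$ on the event $\{t<T\}$, and so
$$\mathbb E[X_{\min(t,T)}]\ \ge\ \Phi(s,0)+\mathbb E\sum_{k<\min(t,T)}h_k.\tag{12}$$
The left side is at most 1. By monotone convergence, $\sum_{k<T}h_k$ is almost surely finite.

Consider a losing path, and let $j$ be its largest recurring color, which is bad. By Lemma 1, $|\ell_j|_N$ depends only on the counts of good colors larger than $j$. These counts are eventually constant. So $h_t$ takes one fixed positive value infinitely often, and $\sum_th_t=\infty$. It follows that almost every path with $T=\infty$ is winning.

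Finally, (9) and (12) give
$$\Phi(s,0)\le\mathbb E[X_{\min(t,T)}]\le\Pr(T>t)+2\eta.$$
Letting $t\to\infty$ and using (9) again,
$$Pr_{\mu,\nu}(s)\ge\Pr(T=\infty)\ge v(s)-n\zeta-(n+3)\eta\ge v(s)-5mn^2\eta/p.\qquad∎$$

*Proof of Theorem 1.* By Lemma 4 and (7), every annealed strategy $\mu$ of $Q$ satisfies $Pr_{\mu,\nu}(s)\ge v_*(s)-\varepsilon_0$ for all $\nu$. Taking $Q=Q_*$ shows that $Pr_*\ge v_*-\varepsilon_0$.

Now exchange the two players, and exchange the good and the bad colors. This complements the winning condition and leaves $n,m,D,p$ and $\eta$ unchanged. The new reward is $\lambda_{c(s)}-R(s)$, so by (1) the new discounted values are $1-v_*$.

Lemma 4, applied to the optimal table of the new game, gives an environment strategy $\nu$ with $1-Pr_{\mu',\nu}(s)\ge1-v_*(s)-\varepsilon_0$ for all $\mu'$. Hence $Pr_*\le v_*+\varepsilon_0$, and both (a) and (b) follow. ∎

### C. Necessity of the Condition on the Discount Factors

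A *schedule* specifies $\lambda_1,\dots,\lambda_d$ as functions of a parameter $\gamma\to1^-$. We call it *$D$-separated* if $\kappa\to0$, that is, if

$$\lambda_d\to0\qquad\text{and}\qquad \frac{\lambda_i^{1/D}}{\lambda_{i+1}}\to0\quad\text{for all }1\le i<d.\tag{13}$$

By Theorem 1, a $D$-separated schedule yields the correct limit values, and asymptotically optimal annealed strategies, in all games of degree at most $D$. No other schedule has either property.

**Theorem 2.** *Let $d\ge2$ and $D\ge1$, and consider a schedule that is not $D$-separated. There are a game of degree at most $D$, a constant $\beta>0$, and a sequence of parameters $\gamma\to1^-$ along which:*

*(a) $|v_*(u)-Pr_*(u)|\ge\beta$ at some fixed state $u$;*

*(b) no control strategy whose first move is optimal in the matrix game $Q_*(s_0,\cdot,\cdot)$ is $\beta$-optimal.*

The proof uses a repeated version of Purgatory [17], [18]. The game $\mathcal P(m_1,\dots,m_h)$ has states $u_1,\dots,u_{h+1}$ and a sink $\bot$. In $u_j$ with $j\le h$, both players choose from $\{1,\dots,m_j\}$. The game moves to $u_{j+1}$ if $a=b$, to $u_1$ if $a<b$, and to $\bot$ if $a>b$. From $u_{h+1}$ it moves to $u_1$.

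For some odd $i<d$, the state $u_{h+1}$ has color $i+1$ and all other states have color $i$. The degree is $D=m_1\cdots m_h$. Example 1 is $\mathcal P(2)$.

**Lemma 5.** *Let $\rho_1=0$, $\rho_{j+1}=(\lambda_i+(1-\lambda_i)\rho_j)^{1/m_j}$, and $\rho=\rho_{h+1}$. Then $\rho\ge\lambda_i^{1/D}$, and the discounted value $w=v_*(u_1)$ of $\mathcal P(m_1,\dots,m_h)$ satisfies*
$$\frac{w}{1-w}=\lambda_{i+1}\,\frac{1-\rho}{\rho}.\tag{14}$$
*Moreover, $Pr_*(u_1)=1$.*

*Proof.* We have $\rho_j\in(0,1)$ for $j\ge2$. Also $\rho_2^{m_1}=\lambda_i$ and $\rho_{j+1}^{m_j}\ge\rho_j$, so $\rho\ge\lambda_i^{1/D}$.

For $r\in(0,1)$, consider the $k\times k$ matrix with entries $z$ for $a=b$, $(1-r)z$ for $a<b$, and $0$ for $a>b$. The row distribution proportional to $r^{a-1}$ yields $(1-r)z/(1-r^k)$ against every column. The column distribution proportional to $r^{k-b}$ yields the same against every row. So this number is the value of the matrix.

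Define $w$ by (14), and put $v(u_j)=w/(1-\rho_j)$ and $v(\bot)=0$. We check that $v$ solves (1). At $u_j$ with $j\le h$, the successor values form the matrix above with $r=\rho_{j+1}$ and $z=v(u_{j+1})$, and
$$(1-\lambda_i)\frac{w}{1-\rho_{j+1}^{m_j}}=\frac{w}{1-\rho_j}=v(u_j).$$
At $u_{h+1}$, the required equation $w/(1-\rho)=\lambda_{i+1}+(1-\lambda_{i+1})w$ is equivalent to (14). The equation at $\bot$ is immediate. Hence $v=v_*$.

The probability $Pr_*(u_1)$ does not depend on $i$ or on the discounts, so we may compute it with $i=1$ and $d=2$. Note that $\rho\to0$ as $\lambda_1\to0$. Let $\lambda_2\to0$, and choose $\lambda_1$ so small that $\rho\le\lambda_2^2$. Then $\kappa\to0$ and $w\to1$, so Theorem 1(a) gives $Pr_*(u_1)=1$. ∎

*Proof of Theorem 2.* There are an index $i$, a constant $\kappa_0>0$, and a sequence $\gamma\to1^-$ along which $\lambda_i^{1/D}/\lambda_{i+1}\ge\kappa_0$. We first construct a game with a state $u$ such that $Pr_*(u)\in\{0,1\}$ and $|v_*(u)-Pr_*(u)|\ge3\beta$ along this sequence, for some $\beta>0$.

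**Case I:** $i=d$. Let $u$ have color $d$ and lead to an absorbing state of color $d-1$. Then $|v_*(u)-Pr_*(u)|=\lambda_d\ge\kappa_0^D$.

**Case II:** $i<d$ is odd. Take $u=u_1$ in any game $\mathcal P(m_1,\dots,m_h)$ of degree $D$. By Lemma 5, $Pr_*(u)=1$ and $w/(1-w)\le1/\kappa_0$. So $1-w\ge\kappa_0/(1+\kappa_0)$.

**Case III:** $i<d$ is even. Take the same game with colors $i$ and $i+1$, and exchange the players. By the duality in the proof of Theorem 1, $Pr_*(u)=0$ and $v_*(u)=1-w\ge\kappa_0/(1+\kappa_0)$.

This proves (a). For (b), add an initial state $s_0$ in which only the controller has a choice. One action leads to $u$. The other leads to a good absorbing state with probability $q$, and to a bad absorbing state otherwise. The degree is unchanged.

Let $q=1-2\beta$ if $Pr_*(u)=1$, and $q=2\beta$ if $Pr_*(u)=0$. Then $q$ lies strictly between $v_*(u)$ and $Pr_*(u)$. So $Q_*$ strictly prefers the action whose optimal satisfaction probability is smaller by $2\beta$. ∎

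The exponential growth of $D$ is thus unavoidable: $h$ states with two actions per player already force the exponent $2^h$. We can also characterize the schedules that need no information about the game.

**Corollary 1.** *A schedule satisfies $v_*\to Pr_*$ in all finite concurrent games with colors in $\{1,\dots,d\}$ if and only if $\lambda_d\to0$ and $\log\lambda_{i+1}/\log\lambda_i\to0$ for all $i<d$.*

*Proof.* By Theorems 1 and 2, convergence in all games is equivalent to (13) holding for every $D$. In that case, for every $D$ the ratios of logarithms eventually lie in $(0,1/D]$, so they tend to zero. Conversely, the stated conditions imply $\lambda_i\to0$ for all $i$, and
$$\log\big(\lambda_i^{1/D}/\lambda_{i+1}\big)=(1/D-o(1))\log\lambda_i\to-\infty.\qquad∎$$

For example, $\lambda_i=\exp\big(-(1-\gamma)^{-(d+1-i)}\big)$ works for all games. No schedule made of fixed powers of one parameter does, and this includes the schedules that [4], [5] use for turn-based games.

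### D. Controller Synthesis via Reinforcement Learning

As in [3], we assume that exploration, with restarts if needed, almost surely tries every triple $(s,a,b)$ of the product game infinitely often. The $j$-th update of a triple uses a learning rate $\alpha_j\in(0,1]$, where $\sum_j\alpha_j=\infty$ and $\sum_j\alpha_j^2<\infty$.

> **Algorithm 1:** Model-free synthesis in concurrent games
>
> 1. Translate $\varphi$ into a DPA and run it alongside the game.
> 2. Define $R$ and $\Gamma$ by (3), and set $Q_0=0$.
> 3. At each step $t$, observe a transition and obtain $Q_{t+1}$ from $Q_t$ by (2).
> 4. When stopped at time $t$, return an annealed strategy $\mu_t$ of $Q_t$.

Our main result is the following.

**Theorem 3.** *Consider any finite concurrent stochastic game, any LTL formula, and any $D$-separated schedule, where $D$ is the degree of the product game. For every $\varepsilon>0$ there is a $\gamma'<1$ such that, for every $\gamma\in(\gamma',1)$, almost surely all but finitely many of the strategies $\mu_t$ are $\varepsilon$-optimal. For $\varepsilon\le1$, it suffices that*
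$$\kappa\le\Big(\frac{\varepsilon p}{12mn^2}\Big)^{n+2}.\tag{15}$$
*If the game is turn-based, the strategies $\mu_t$ are pure and memoryless on the product, and such a $\gamma'$ exists also for $\varepsilon=0$.*

*Proof.* We may assume $\varepsilon\le1$. Since $\kappa\to0$, (15) holds for all $\gamma$ close to 1. It gives $\eta<1/2$ and $2\varepsilon_0\le\varepsilon$.

The tables $Q_t$ stay in $[0,1]$. Update (2) is an asynchronous stochastic approximation of the operator in (1), which contracts the maximum norm by the factor $1-\lambda_1$. The noise is bounded and has conditional mean zero. For each entry, the step sizes have an infinite sum and a finite sum of squares. Under these conditions the iterates converge almost surely to the fixed point [22, Thm. 3]. Hence (7) holds for all large $t$, and Theorem 1(b) applies.

In a turn-based game, $m_s=1$ for all $s$. Each $x_s$ is then a single action, and annealing leaves it unchanged. There are finitely many pure memoryless strategies, so for small enough $\varepsilon>0$, each of them that is $\varepsilon$-optimal is optimal. ∎

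As in [3]–[5], the threshold $\gamma'$ depends on the unknown game. This dependence can be removed by learning in stages $k=3,4,\dots$, using the phased form of Q-learning [23].

In stage $k$, define $\lambda_i=(k^{-(n+2)}\lambda_{i+1})^D$ for $i=d,\dots,1$, so that $\eta=1/k$. Let $K$ be the number of triples $(s,a,b)$, and put
$$\xi=\frac{\eta\lambda_1}{2},\qquad H=\Big\lceil\frac{\ln(2/\xi)}{\lambda_1}\Big\rceil,\qquad M=\Big\lceil\frac{2\ln(2k^2HK)}{(\xi\lambda_1)^2}\Big\rceil.$$

Start from $Q=0$ and perform $H$ rounds. During a round, $Q$ is kept fixed. For each triple, we average $R(s)+\Gamma(s)\operatorname{val}Q(s')$ over its next $M$ observed successors $s'$, and these averages form the next table. Only the table, running sums and visit counts are stored. Let $\mu^{(k)}$ be an annealed strategy of the last table of stage $k$.

**Corollary 2.** *Almost surely, $\mu^{(k)}$ is $12mn^2/(pk)$-optimal for all but finitely many $k$. In particular, $\inf_\nu Pr_{\mu^{(k)},\nu}(s)\to Pr_*(s)$ for every state $s$.*

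*Proof.* Condition on the history at the start of a round. The next $M$ successors of a given triple are independent samples from its transition distribution. By Hoeffding's inequality, the average differs from its mean by more than $\xi\lambda_1/2$ with probability at most $1/(k^2HK)$.

So with probability at least $1-k^{-2}$, every round of stage $k$ satisfies
$$\|Q^{\mathrm{new}}-Q_*\|\le(1-\lambda_1)\|Q-Q_*\|+\xi\lambda_1/2.$$
The final error is then at most $(1-\lambda_1)^H+\xi/2\le\xi$, which is (7). The claim follows from the Borel–Cantelli lemma and Theorem 1(b). ∎

## IV. A Worked Example

We illustrate the results analytically on Example 1, with color 2 at the goal and color 1 elsewhere. Here $D=2$ and $\rho=\sqrt{\lambda_1}$.

### A. Turn-Based Discount Factors

Take $\lambda_1=\theta^3$ and $\lambda_2=\theta^2$. The experiments in [3] use these rates with $\theta=0.01$. By (14), $v_*(u_1)\le\sqrt\theta$. The discounted value therefore tends to 0 as $\theta\to0$, although $Pr_*(u_1)=1$.

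### B. Separated Discount Factors and Annealing

Now take $d=2$ and $\lambda_1=\lambda_2^4$, which satisfies (13), and let $\lambda_2$ be small. Then $w=v_*(u_1)$ is close to 1. The greedy strategy hides and runs with odds $1:\rho$. By Example 1, it still guarantees probability zero.

Apply Definition 2 to $Q_*$. The states are ordered $\bot,u_1,u_2$, and the value gaps have sizes $|g_1|=w$ and $|g_2|=w\rho/(1-\rho)$. The exponents are $f_2(g_1)=0$, $f_2(g_2)=1$ and $f_2(\ell_1)=2$.

Both $(\text{hide},g_2,\text{run},g_1)$ and $(\text{run},g_2,\text{hide},\ell_1)$ are comparisons. Together they force
$$e_2(u_1,\text{run})=e_2(u_1,\text{hide})+1.$$
So after $N$ visits to the goal, the annealed strategy hides and runs with odds $1:\rho2^{-N}$.

Its guarantee can be checked directly. Each stay in $u_1$ ends almost surely, and it ends as soon as the adversary fires. The stay that follows $N$ visits to the goal thus ends in $\bot$ with probability at most $\rho2^{-N}$. Summing over $N$, the robot satisfies the task with probability at least $1-2\rho$ against every adversary.

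## V. Conclusions

We extended model-free synthesis for LTL from turn-based games to all finite concurrent stochastic games. The learning rule is ordinary minimax-Q, and the infinite memory that concurrency requires is obtained afterwards from the learned table. Condition (13) is necessary and sufficient for the reward scheme to be correct on games of degree at most $D$.

Our guarantees on learning are asymptotic, and the effective horizon $1/\lambda_1$ is very large when many states are concurrent. Theorem 2 shows that this cannot be avoided with rewards of the form (3). It does not rule out shorter horizons for other kinds of rewards.
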